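\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Non-crossing Brownian bridges above a semicircle:\\ a short martingale proof of the $N$-particle Ferrari-Spohn distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brownian bridges that are forced over a high concave wall stay close to it, and their distances from it are not Gaussian. For a fixed number $N$ of non-crossing bridges above a semicircle, Gauti\'e and Smith found that the joint density of these distances at mid-time is a squared determinant. Its entries are parabolic cylinder functions, which become Airy functions in the limit of a high wall. We give a short and complete proof of both statements. We write down determinants that solve the backward heat equation and vanish when two particles meet or one touches the wall. At mid-time they form an orthonormal basis, so optional stopping gives every Fourier coefficient of the constrained propagator. No auxiliary process and no Karlin-McGregor formula are needed. As a separate application, we use a known monotone coupling to prove convergence in distribution to the same law for walls $Wh(\tau)$, with $h$ a fixed concave function and $W\to\infty$, at any interior time near which $h$ is $C^2$ with $h''<0$.
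\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Conditioning a Brownian path to avoid a moving obstacle can change both the size and the law of its fluctuations. The basic example is due to Ferrari and Spohn \cite{FS}: the rescaled distance between a Brownian bridge and a high semicircular wall has a density proportional to the square of an Airy function. Ioffe, Velenik and Wachtel \cite{IVW} obtained the $N$-particle version of this law, a squared Slater determinant, for ordered random walks under area tilts. A single random walk above a concave obstacle was studied in \cite{OV}.

Gauti\'e and Smith \cite{GS} derived the $N$-particle law for non-crossing bridges above the semicircle, see also \cite{Thesis}. They cut the paths at mid-time, turn each half back into a bridge by a further conditioning, and map these bridges to Brownian motions above a square root barrier. They then import the propagator for that problem from \cite{GLMS}. There it is computed by a Lamperti transformation to Ornstein-Uhlenbeck processes, a conjugation to a Schr\"odinger operator, the Karlin-McGregor formula \cite{KM} and the Cauchy-Binet identity. Finally they keep the ground state term, normalize it by Andr\'eief's formula, and linearize the potential.

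Here we prove their result, stated as Theorem~\ref{thm:main} below, directly for the original Brownian particles. From \cite{GS} we keep the cut at mid-time and the idea that a fermionic ground state dominates. Everything in between, including the input from \cite{GLMS}, is replaced by one application of optional stopping, Eq.~\eqref{eq:key}. The same equation settles two points that are taken for granted in \cite{GS}: the excited states are negligible in total, and the coefficient of the ground state is not zero. We also justify the linearization, by continuous dependence for an ordinary differential equation.

The tools are classical. For one particle, martingales made of parabolic cylinder functions were applied to square root boundaries by Shepp \cite{Shepp} and Novikov \cite{Novikov}. Ours are obtained from martingales of this type by an Appell transformation, the analytic form of the bridge mapping in \cite{GS}; see \cite{AP} for such transformations in boundary crossing problems. Determinants of martingales are familiar in the study of non-colliding diffusions \cite{Katori}. The observation that shortens the proof is that, for the semicircle, these determinants reduce at mid-time to an orthonormal basis for Lebesgue measure.

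Section~\ref{sec:results} defines the model, explains the method and states the results. Section~\ref{sec:derivation} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:consequences} gives two consequences: the determinantal structure, and an extension to other concave walls that was anticipated in \cite{GS}. Section~\ref{sec:conclusion} concludes.

\section{Presentation of the method and results}
\label{sec:results}

\subsection{Definition of the problem}

Fix $N\geqslant1$ and write $\Ch_w=\{\vec X\in\mathbb R^N: w<X_1<\dots<X_N\}$. Let $g$ be a continuous function on a compact time interval. We say that a path $\vec A$ \emph{survives} if $\vec A(\tau)\in\Ch_{g(\tau)}$ at all times. The \emph{ensemble above $g$} consists of $N$ independent standard Brownian bridges, with given endpoints that are strictly ordered and above the wall, conditioned to survive.

Survival has positive probability. Indeed, the surviving paths with these endpoints form an open set, which is not empty because one can interpolate the distances to the wall linearly, and the Brownian bridge has full support.

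The wall of Refs.~\cite{FS,GS} is the semicircle
\be
g(\tau)=W\sigma(\tau),\qquad \sigma(\tau)=\sqrt{\frac{\tau(T-\tau)}{T}},\qquad W,T>0 .
\label{eq:wall}
\ee
We regularize the endpoints as in \cite{GS}. Fix $\vec Z\in\Ch_W$, denoted there by $W\vec S$. For $0<\tau_0<T/2$, consider the ensemble above $g$ on $[\tau_0,T-\tau_0]$ with
\be
\vec A(\tau_0)=\vec A(T-\tau_0)=\vec s,\qquad \vec s=\sigma(\tau_0)\vec Z .
\ee
Let $R_{\tau_0}(\vec x,W)$ be the joint density on $\Ch_0$ of the distances $x_k=A_k(T/2)-g(T/2)$. We will see that it has a continuous version for $\tau_0<T/5$, and pointwise statements refer to that version.

\subsection{Presentation of the method}
\label{sec:method}

We use the following textbook facts \cite{Titchmarsh,Teschl}. Let $V$ be smooth on $[w,\infty)$ with $V(y)\to+\infty$ as $y\to\infty$. Then $-\partial_y^2+V$, with a Dirichlet condition at $w$, has an orthonormal basis of real eigenfunctions in $L^2(w,\infty)$, with simple eigenvalues $\lambda_1<\lambda_2<\cdots$ tending to infinity. The energy $\mathcal E(f)=\int_w^\infty(f'^2+Vf^2)$ of a normalized eigenfunction equals its eigenvalue, and
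\be
\lambda_k=\min_{\dim F=k}\ \max_{f\in F,\ \int f^2=1}\mathcal E(f),
\label{eq:minmax}
\ee
where $F$ runs over spaces of finite-energy functions that vanish at $w$.

In particular, let $(\psi_k)_{k\geqslant1}$ and $E_1<E_2<\cdots$ be the normalized eigenfunctions and the eigenvalues\footnote{Our indices start from $1$, whereas those of \cite{GS} start from $0$.} of
\be
\hat H=-\frac12\partial_X^2+\frac{X^2}{8}-\frac14\quad\text{on }(W,\infty),\qquad \psi_k(W)=0 .
\ee
The eigenvalue equation is Weber's equation. Its solutions that are square integrable at $+\infty$ are the multiples of the parabolic cylinder function $D_{2E_k}$, which is entire, and \cite[\S12.2, \S12.9]{DLMF}
\be
\psi_k(X)\propto D_{2E_k}(X)\sim X^{2E_k}e^{-X^2/4},\qquad X\to+\infty .
\label{eq:decay}
\ee

For $\vec k=(k_1<\dots<k_N)$ put
\be
\Psi_{\vec k}(\vec X)=\det_{1\leqslant i,j\leqslant N}\psi_{k_i}(X_j),\qquad E_{\vec k}=\sum_{i=1}^N E_{k_i}.
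\ee
The $\Psi_{\vec k}$ form an orthonormal basis of $L^2(\Ch_W)$. To see this, extend $f\in L^2(\Ch_W)$ antisymmetrically to $(W,\infty)^N$. Its coefficient on the element $\psi_{k_1}\otimes\dots\otimes\psi_{k_N}$ of the product basis is $\int_{\Ch_W}f\,\Psi_{\vec k}$. The choice $f=\Psi_{\vec l}$ gives orthonormality. If $f$ is orthogonal to every $\Psi_{\vec k}$, then all its coefficients vanish by antisymmetry, so $f=0$.

The plan is now as follows. The density $R_{\tau_0}$ is proportional to the square of the constrained propagator from $\tau_0$ to $T/2$. Each $\Psi_{\vec k}$ is the mid-time value of an explicit martingale that vanishes when survival fails. The coefficient of the propagator on $\Psi_{\vec k}$ is therefore the initial value of that martingale. It is of order $\tau_0^{E_{\vec k}}$, so only $\vec k_0=(1,\dots,N)$ matters as $\tau_0\to0$.

\subsection{Results}

Let $0>\alpha_1>\alpha_2>\cdots$ be the zeros of the Airy function, and define
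\be
f_k(y)=\frac{\Ai(\alpha_k+y)}{\Ai'(\alpha_k)},\qquad
\mathcal R(\vec y)=\Big[\det_{1\leqslant i,j\leqslant N}f_i(y_j)\Big]^2,\qquad \vec y\in\Ch_0 .
\label{eq:airylaw}
\ee
The two parts of the next theorem are Eqs.~(48) and (21) of \cite{GS}, with the sense of each limit made precise.

\begin{theorem}
\label{thm:main}
Fix $N\geqslant1$ and $T>0$.

(i) For every $W>0$ and $\vec Z\in\Ch_W$, the density $R_{\tau_0}(\vec x,W)$ converges as $\tau_0\to0$ to
\be
R(\vec x,W)=\Big(\frac{2}{\sqrt T}\Big)^{N}\Big[\det_{1\leqslant i,j\leqslant N}\psi_i\Big(W+\frac{2x_j}{\sqrt T}\Big)\Big]^2 .
\label{eq:finiteW}
\ee
The error is $O(\tau_0^{\Delta})$, both uniformly on $\Ch_0$ and in $L^1(\Ch_0)$, where $\Delta=E_{N+1}-E_N>0$. The implied constant depends on $N,T,W$ and $\vec Z$.

(ii) The function $\mathcal R$ is a probability density on $\Ch_0$. With $\ell=(4W)^{1/3}/\sqrt T$,
\be
\lim_{W\to\infty}\ell^{-N}R(\vec y/\ell,W)=\mathcal R(\vec y),
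\ee
uniformly on bounded sets and in $L^1(\Ch_0)$.
\end{theorem}

In the original variables, part (ii) reads
\be
R(\vec x,W)\simeq\frac{(4W)^{N/3}}{T^{N/2}\prod_{k=1}^N\Ai'(\alpha_k)^2}
\Big[\det_{1\leqslant i,j\leqslant N}\Ai\Big(\alpha_i+\frac{(4W)^{1/3}}{\sqrt T}x_j\Big)\Big]^2 ,
\label{eq:main}
\ee
with an error that tends to zero in total variation. Our second result is deduced from the first and plays no part in its proof.

\begin{theorem}
\label{thm:concave}
Fix $N\geqslant1$. Let $h$ be continuous and concave on $[0,T]$, with $h(0)=h(T)=0$. Suppose that $h$ is $C^2$ near $\tau_*\in(0,T)$ and that $\kappa=-h''(\tau_*)>0$. Let $\vec A$ be the ensemble above $Wh$ on $[0,T]$, with endpoints in $\Ch_0$ that may depend on $W$ but remain bounded. Then, as $W\to\infty$, the vector
\be
(2\kappa W)^{1/3}\big(A_k(\tau_*)-Wh(\tau_*)\big)_{1\leqslant k\leqslant N}
\ee
converges in distribution to the law with density $\mathcal R$.
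\end{theorem}

\section{Detailed derivation}
\label{sec:derivation}

Brownian scaling changes $T$ while preserving $W$, $\vec Z$, $\tau_0/T$ and $\vec x/\sqrt T$. We may therefore take $T=4$ throughout this section. The mid-time is then $\tau=2$, where $\sigma=1$ and the particles are at $X_k=W+x_k$. We write $\|\cdot\|$ for the norm of $L^2(\Ch_W)$.

\subsection{Reduction to the interval $[\tau_0,T/2]$}

Let $\vec B$ be a free $N$-dimensional Brownian motion with $\vec B(\tau_0)=\vec s$, and let $\zeta$ be the first time at which $\vec B(\tau)\notin\Ch_{g(\tau)}$. On the event $\zeta>2$, the position $\vec B(2)$ has the sub-probability density
\be
p(\vec X)=\gamma(\vec X-\vec s)\,q(\vec X),\qquad \vec X\in\Ch_W .
\label{eq:p}
\ee
Here $\gamma$ is the centered Gaussian density with variance $2-\tau_0$ in each coordinate, and $q(\vec X)\in(0,1]$ is the survival probability of the bridge from $\vec s$ to $\vec X$ on $[\tau_0,2]$. In particular $p$ is positive and square integrable.

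The midpoint of the unconditioned bridge from $\vec s$ to $\vec s$ has a density proportional to $\gamma(\vec X-\vec s)^2$. Given the midpoint, the two halves are independent bridges. By the symmetry of the wall, each survives with probability $q(\vec X)$. Hence
\be
R_{\tau_0}(\vec x,W)=p(\vec X)^2/\|p\|^2 .
\label{eq:square}
\ee

\subsection{Martingales that vanish on the boundary}

With $X=a/\sigma(\tau)$ and $r(\tau)=\tau/(4-\tau)$, define
\be
u_k(\tau,a)=r^{E_k}\,m(\tau,a)\,\psi_k(X),\qquad
m(\tau,a)=\frac{r^{1/4}}{\sqrt\sigma}\exp\Big(\frac{\sigma'a^2}{2\sigma}\Big)=\sqrt{\frac{2}{4-\tau}}\;e^{(2-\tau)X^2/8}.
\label{eq:u}
\ee
From $r'/r=\sigma^{-2}$ and $\sigma''=-1/(4\sigma^3)$ we get
\be
\partial_am=\frac{\sigma'a}{\sigma}\,m,\qquad
\Big(\partial_\tau+\frac12\partial_a^2\Big)m=\Big(\frac{1}{4\sigma^2}+\frac{\sigma''a^2}{2\sigma}\Big)m=\frac{m}{\sigma^2}\Big(\frac14-\frac{X^2}{8}\Big).
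\ee
When $\partial_\tau+\frac12\partial_a^2$ acts on $u_k$, the two terms containing $\psi_k'$ cancel by the first relation. The second relation then gives
\be
\Big(\partial_\tau+\frac12\partial_a^2\Big)u_k=\frac{r^{E_k}m}{\sigma^2}\,\big(E_k-\hat H\big)\psi_k=0 .
\ee

Now consider
\be
U_{\vec k}(\tau,\vec a)=\det_{1\leqslant i,j\leqslant N}u_{k_i}(\tau,a_j)=r^{E_{\vec k}}\,\Psi_{\vec k}(\vec a/\sigma)\prod_{j=1}^Nm(\tau,a_j).
\ee
Each term of the determinant solves the $N$-dimensional backward heat equation, and so does $U_{\vec k}$. By \eqref{eq:decay} and \eqref{eq:u}, it is bounded on the region $\tau_0\leqslant\tau\leqslant2$, $a_j\geqslant g(\tau)$. By It\^o's formula, $U_{\vec k}(\tau,\vec B(\tau))$ stopped at $\zeta$ is thus a bounded martingale on $[\tau_0,2]$.

If $\zeta\leqslant2$, the final value of this martingale is zero, because at time $\zeta$ the first column vanishes or two columns coincide. If $\zeta>2$, its final value is $\Psi_{\vec k}(\vec B(2))$, because $r=m=\sigma=1$ at $\tau=2$. Equating the expected final value with the initial value gives
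\be
\boxed{\ \int_{\Ch_W}p\,\Psi_{\vec k}=M\,r_0^{E_{\vec k}}\,\Psi_{\vec k}(\vec Z)\ }
\label{eq:key}
\ee
where $r_0=r(\tau_0)$, and $M=\prod_jm(\tau_0,s_j)\geqslant2^{-N/2}$ does not depend on $\vec k$. Since the $\Psi_{\vec k}$ are an orthonormal basis,
\be
\frac{p(\vec X)}{M}=\sum_{\vec k}r_0^{E_{\vec k}}\,\Psi_{\vec k}(\vec Z)\,\Psi_{\vec k}(\vec X)\qquad\text{in }L^2(\Ch_W).
\label{eq:series}
\ee

\subsection{Initial condition limit $\tau_0\to0$}

First apply Parseval's identity to \eqref{eq:series} at $\tau_0=4/3$, where $r_0=1/2$. Since $\|p\|^2\leqslant\int\gamma^2$ and $M\geqslant2^{-N/2}$, there is a constant $C$ depending only on $N$ such that
\be
\sum_{\vec k}4^{-E_{\vec k}}\,\Psi_{\vec k}(\vec Z)^2\leqslant C\qquad\text{for every }\vec Z\in\Ch_W .
\label{eq:parseval}
\ee

Now let $r_0<1/4$, that is $\tau_0<T/5$. The terms of \eqref{eq:series} with $E_{\vec k}\geqslant L$ satisfy $r_0^{E_{\vec k}}\leqslant(4r_0)^L4^{-E_{\vec k}}$. By Cauchy-Schwarz and \eqref{eq:parseval}, their absolute values add up to at most $C(4r_0)^L$ at every $\vec X$. By orthonormality and \eqref{eq:parseval}, their sum has $L^2$ norm at most $(4^{-E_{\vec k_0}}C)^{1/2}(4r_0)^L$.

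Letting $L\to\infty$ shows that the series converges uniformly, so it provides a continuous, nonnegative version of $p$. Every $\vec k\neq\vec k_0$ has $E_{\vec k}\geqslant E_{\vec k_0}+\Delta$. Taking this value for $L$ gives
\be
\frac{p(\vec X)}{M\,r_0^{E_{\vec k_0}}}=\Psi_{\vec k_0}(\vec Z)\,\Psi_{\vec k_0}(\vec X)+O(\tau_0^\Delta),
\label{eq:ground}
\ee
both uniformly in $\vec X$ and in $L^2(\Ch_W)$.

It remains to check that $\Psi_{\vec k_0}(\vec Z)\neq0$, which follows by the usual Perron-Frobenius reasoning. The left side of \eqref{eq:ground} is nonnegative, so $\Psi_{\vec k_0}(\vec Z)\Psi_{\vec k_0}(\vec X)\geqslant0$ for all $\vec Z,\vec X\in\Ch_W$. Thus $\Psi_{\vec k_0}$ does not change sign. As $p>0$ almost everywhere, the integral in \eqref{eq:key} is then nonzero for $\vec k=\vec k_0$, and hence so is $\Psi_{\vec k_0}(\vec Z)$.

We may therefore divide \eqref{eq:ground} by its norm, which gives $p/\|p\|=|\Psi_{\vec k_0}|+O(\tau_0^\Delta)$ uniformly and in $L^2$. The function $\Psi_{\vec k_0}$ is bounded and has norm one. Squaring and using \eqref{eq:square} proves part (i).\footnote{The norm of \eqref{eq:ground} also gives the constrained transition density from $\vec s$ back to $\vec s$, which equals $\|p\|^2$. For general $T$ it is asymptotic to $T^{-N/2}e^{|\vec Z|^2/2}(\tau_0/T)^{2E_{\vec k_0}}\Psi_{\vec k_0}(\vec Z)^2$. This is Eq.~(50) of \cite{GS}, except for the constant $e^{|\vec Z|^2/2}$, which is missing there and does not affect $R$.}

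\subsection{Large $W$ limit}

For $T=4$ we have $\ell=(W/2)^{1/3}$. Put $\chi_k(y)=\ell^{-1/2}\psi_k(W+y/\ell)$, with the sign chosen so that $\chi_k'(0)>0$. Then $\ell^{-N}R(\vec y/\ell,W)=[\det\chi_i(y_j)]^2$, and $\chi_k$ is the $k$-th normalized Dirichlet eigenfunction on $(0,\infty)$ of
\be
-\chi_k''+V\chi_k=\lambda_k\chi_k,\qquad V(y)=y+\varepsilon y^2,\qquad\varepsilon=\frac{1}{4\ell^4}.
\label{eq:ode}
\ee
As $\chi_k(0)=0$, this function is determined by two numbers, $\lambda_k$ and $\chi_k'(0)$. We find their limits as $\varepsilon\to0$.

At $\varepsilon=0$, the square integrable solutions of \eqref{eq:ode} are the multiples of $\Ai(y-\lambda_k)$, which decay faster than exponentially \cite[\S9.7]{DLMF}. So the eigenvalues are $-\alpha_k$ and the eigenfunctions are multiples of $f_k$. For $\varepsilon>0$ we apply \eqref{eq:minmax}, using $V\geqslant y$ for the lower bound and $F=\operatorname{span}(f_1,\dots,f_k)$ for the upper bound:
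\be
-\alpha_k\leqslant\lambda_k\leqslant-\alpha_k+O(\varepsilon).
\label{eq:eigenvalue}
\ee

The slope follows from the classical balance between the force of the wall and that of the potential, see e.g.\ \cite{QR}. The function $J=\chi_k'^2+(\lambda_k-V)\chi_k^2$ satisfies $J'=-V'\chi_k^2\leqslant0$. It is integrable because $\chi_k$ has finite energy, so it tends to zero at infinity. Since $\int y\chi_k^2\leqslant\mathcal E(\chi_k)=\lambda_k$, we obtain
\be
\chi_k'(0)^2=J(0)=\int_0^\infty(1+2\varepsilon y)\,\chi_k^2\,dy\ \in\ [1,\,1+2\varepsilon\lambda_k].
\label{eq:slope}
\ee

Thus $\lambda_k\to-\alpha_k$ and $\chi_k'(0)\to1=f_k'(0)$. Solutions of a linear differential equation depend continuously on the coefficients and the initial data, so $\chi_k\to f_k$ uniformly on bounded intervals. Hence $[\det\chi_i(y_j)]^2\to\mathcal R(\vec y)$ uniformly on bounded sets.

At $\varepsilon=0$, Eq.~\eqref{eq:slope} says that the normalized eigenfunctions have slope one, so they are exactly the $f_k$. By the argument of Section~\ref{sec:method}, $\mathcal R$ then integrates to one on $\Ch_0$. Pointwise convergence of probability densities to a probability density implies convergence in $L^1$ (Scheff\'e's lemma). This proves part (ii) and completes the proof of Theorem~\ref{thm:main}. \qed

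\section{Determinantal structure and other concave walls}
\label{sec:consequences}

\subsection{Determinantal structure}

We return to general $T$. The functions $\phi_k(x)=\sqrt\ell\,f_k(\ell x)$ are the normalized Dirichlet eigenfunctions of $-\frac12\partial_x^2+2WT^{-3/2}x$ on $(0,\infty)$. The right side of \eqref{eq:main} is the square of their Slater determinant. As observed in \cite{GS}, it is therefore the law of the ordered positions in the ground state of $N$ noninteracting fermions in a linear potential with a hard wall. Multiplying the matrix by its transpose gives
\be
\Big[\det_{1\leqslant i,j\leqslant N}\phi_i(x_j)\Big]^2=\det_{1\leqslant i,j\leqslant N}K_N(x_i,x_j),\qquad K_N(x,x')=\sum_{k=1}^N\phi_k(x)\phi_k(x').
\ee
This is the determinantal form found in \cite{GS}.\footnote{For a density normalized on the ordered sector $\Ch_0$, the prefactor $N!$ in Eq.~(23) of \cite{GS} should be omitted.} The large-$N$ discussion given there concerns only the kernel $K_N$, and we do not revisit it.

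\subsection{Other concave walls}

We now prove Theorem~\ref{thm:concave}. Comparing a wall with solvable ones is the strategy that Ferrari and Spohn \cite{FS} used for $N=1$, with piecewise parabolic walls. Theorem~\ref{thm:main} allows us to use a single semicircle for each bound.

The additional input is the monotone coupling of Corwin and Hammond \cite[Lemmas 2.6 and 2.7]{CH}, see also \cite{DM}. \emph{Consider two ensembles of $N$ bridges on the same time interval. If the wall and all the endpoints of the first lie weakly below the corresponding ones of the second, then the two can be coupled so that, for every $k$, the $k$-th path of the first lies weakly below the $k$-th path of the second.}

\subsubsection{Distance from a concave wall}

Consider an ensemble above a continuous concave wall $g$, on an interval of length at most $T_1$, whose endpoints are at most $K$ above the wall. We claim that at every interior time $\tau$,
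\be
\mathbb E\big[A_N(\tau)-g(\tau)\big]\leqslant C(N,T_1,K).
\label{eq:close}
\ee
To prove this, raise the wall to a supporting line of $g$ at $\tau$, and raise both endpoints of the $k$-th path to height $K+k$ above that line. By monotonicity the expectation can only increase. The heights above the line are now $K+k+b_k$, where the $b_k$ are independent bridges from $0$ to $0$, conditioned on survival. The survival event contains $\{\max_k\sup|b_k|<1/2\}$, whose probability is at least some $c(N,T_1)>0$ by scaling. The expectation is therefore at most $K+N+\sqrt{T_1}/c$.

\subsubsection{Comparison with a semicircle}

Adding an affine function to the wall and to all the paths maps ensembles to ensembles. We may thus move $\tau_*$ to $0$ and subtract the tangent line, so that $h(\tau)=-\kappa\tau^2/2+o(\tau^2)$. For $\mu>0$ with $\mu\neq\kappa$, let
\be
h_\mu(\tau)=\mu\big(\sqrt{1-\tau^2}-1\big)=-\mu\tau^2/2+o(\tau^2),\qquad|\tau|\leqslant1 .
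\ee
The wall $Wh_\mu$ is a translate of \eqref{eq:wall} with duration $2$ and parameter $\sqrt2\mu W$, for which $\ell=(2\mu W)^{1/3}$. Let $\vec A^\mu$ be the corresponding regularized ensemble, with $Z_k=\sqrt2\mu W+k$, so that its endpoints are at most $N$ above the wall. By Theorem~\ref{thm:main}, we can let $\tau_0\to0$ so fast as $W\to\infty$ that $(2\mu W)^{1/3}\vec A^\mu(0)$ converges in distribution to a vector $\vec Y$ with density $\mathcal R$.

Suppose that $\mu<\kappa$, and fix a small $\delta>0$ such that $h<h_\mu$ for $0<|\tau|\leqslant\delta$. At the times $\pm\delta$, the gap between the two walls is proportional to $W$. By \eqref{eq:close} and Markov's inequality, with probability $1-O(1/W)$,
\be
A_N(\pm\delta)<Wh_\mu(\pm\delta)<A_1^\mu(\pm\delta).
\ee
Given their positions at $\pm\delta$, both systems are ensembles on $[-\delta,\delta]$, by the Markov property. On the above event their walls and their endpoints are ordered. Monotonicity therefore gives, uniformly in $\vec a\in\mathbb R^N$,
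\be
P\big(\vec A(0)>\vec a\big)\leqslant P\big(\vec A^\mu(0)>\vec a\big)+O(1/W),
\label{eq:compare}
\ee
where vectors are compared coordinatewise. For $\mu>\kappa$, the same argument gives \eqref{eq:compare} with $\vec A$ and $\vec A^\mu$ exchanged.

Take $\vec a=(2\kappa W)^{-1/3}\vec y$. As $W\to\infty$, the probability involving $\vec A^\mu$ tends to $P(\vec Y>(\mu/\kappa)^{1/3}\vec y)$. This is continuous in $\mu$ because $\vec Y$ has a density. Letting $\mu\to\kappa$ from both sides, we find that $P((2\kappa W)^{1/3}\vec A(0)>\vec y)\to P(\vec Y>\vec y)$ for every $\vec y\in\mathbb R^N$. This proves Theorem~\ref{thm:concave}. \qed

\section{Conclusion}
\label{sec:conclusion}

We have proved the formulas of Gauti\'e and Smith for $N$ non-crossing bridges above a semicircle, both at finite $W$ and in the Airy limit. The single identity \eqref{eq:key} gives the expansion of the propagator, the bound on its remainder and the non-vanishing of its leading term. The Airy limit then requires only the eigenvalue and the initial slope of each one-particle eigenfunction. Monotonicity carries the limit law over to the concave walls of Theorem~\ref{thm:concave}, with the scale factor predicted in \cite{GS}.

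All our statements concern a fixed $N$ and one observation time, and for walls other than the semicircle we obtain convergence in distribution only. It would be interesting to treat several times in the same way, and to find how fast $N$ may grow with $W$ before \eqref{eq:main} ceases to hold.

\end{document}
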